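# A short proof of the necessary conditions for high convergence rates of regularized optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear-quadratic control problems with an optional $L^1$ cost and control bounds separated from zero, D. and G. Wachsmuth proved that high convergence rates of Tikhonov regularization force a condition on the active sets. We derive their theorem by inserting two test values into the optimality condition. We also give short proofs of the accompanying results, and we show by an example that the restriction to high rates cannot be dropped.

**Keywords:** optimal control, control constraints, Tikhonov regularization, converse results, active sets

## 1 Introduction

We consider, for $\alpha\ge0$, the problems

$$
\begin{aligned}
&\text{Minimize}\quad \frac12\|\mathcal Su-z\|_Y^2+\beta\|u\|_{L^1(\Omega)}+\frac\alpha2\|u\|_{L^2(\Omega)}^2\\
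&\text{over all } u\in L^2(\Omega)\text{ with } u_a\le u\le u_b\text{ a.e. on }\Omega .
\end{aligned}\tag{P$_\alpha$}
$$

The operator $\mathcal S$ is bounded and linear, its adjoint maps into $L^\infty(\Omega)$, and $\beta\ge0$. Problem (P$_0$) is in general ill-posed, and (P$_\alpha$) with $\alpha>0$ is its Tikhonov regularization. We write $u_\alpha$, $y_\alpha$, $p_\alpha$ for the optimal control, state and adjoint state. The question is what fast convergence as $\alpha\to0$ reveals about the limit problem.

The main theorem of D. and G. Wachsmuth [7, Thm. 8] gives the following answer. Suppose that $u_a\le-\sigma<0<\sigma\le u_b$ for a constant $\sigma$, and that

$$
\|u_0-u_\alpha\|_{L^2(\Omega)}=O(\alpha^{d-1/2}),\qquad \|y_0-y_\alpha\|_Y=O(\alpha^d)\qquad(\alpha\to0)\tag{R$_d$}
$$

with $d>1$. Then the set $\{0<|p_0|-\beta<\epsilon\}$ has measure $O(\epsilon^{2d-1})$.

The proof in [7] introduces an auxiliary optimization problem, invokes the necessity of a source condition, and improves a suboptimal exponent by iteration. The simplest earlier proof we know is due to von Daniels [1, Thm. 13] and covers $\beta=0$. It was carried over to semilinear equations in [5, Thm. 5.1]. That proof uses the explicit formulas for $u_0$ and $u_\alpha$ to evaluate the error on a partition into six sets. It then passes to two further subsets to bound a level set of $p_\alpha$, and finally transfers this bound to $p_0$.

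We keep von Daniels' observation that $p_\alpha-p_0$ is negligible on the scale $\alpha$, and we finish with Chebyshev's inequality as in [1, 7]. Our simplification is that the error never has to be evaluated: it suffices to compare the absolute values of the two controls. Testing the optimality condition with zero gives

$$
\alpha\,u_\alpha^2\le(|p_\alpha|-\beta)\,|u_\alpha| .
$$

For $\alpha=4\epsilon/\sigma$ and small $\epsilon$, this forces $|u_\alpha|\le\sigma/2$ on the set in question, while $|u_0|\ge\sigma$ there. The argument treats all $\beta\ge0$ and both signs at once. It needs no formula for the controls, no partition, no level sets of $p_\alpha$, no auxiliary problem and no iteration.

**The complete proof of the main theorem consists of Lemma 1 and Theorem 6.** The other parts are not needed for it. They prove the remaining theorems of [7] on sufficiency, the source condition and exact reconstruction, so that the characterization of the rates $d>1$ (Corollary 7) is self-contained as well. Example 8 gives a negative answer to the question, raised in [7] and [1], of whether the condition on the active set is also necessary for $d\le1$.

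### 1.1 Standing assumptions and notation

Let $\Omega\subset\mathbb R^n$ be measurable, $Y$ a Hilbert space, $z\in Y$ and $\beta\ge0$. We assume $\mathcal S\in\mathcal L(L^2(\Omega),Y)$ and $\mathcal S^\star\in\mathcal L(Y,L^\infty(\Omega))$. The bounds belong to $L^\infty(\Omega)$, and $u_a\le0\le u_b$. The stronger requirement

$$
u_a\le-\sigma<0<\sigma\le u_b\quad\text{a.e. on }\Omega\text{ for some constant }\sigma\tag{$\Sigma$}
$$

is used only where stated.

We suppose that (P$_0$) is solvable, which is automatic if $\Omega$ has finite measure, and we let $u_0$ be its solution of least $L^2$ norm. For $\alpha>0$, strong convexity gives a unique solution $u_\alpha$. We put $y_\alpha=\mathcal Su_\alpha$ and $p_\alpha=\mathcal S^\star(z-y_\alpha)$, so that

$$
\|p_\alpha-p_0\|_{L^\infty(\Omega)}\le\|\mathcal S^\star\|_{\mathcal L(Y,L^\infty(\Omega))}\,\|y_0-y_\alpha\|_Y.\tag{1}
$$

Finally, let

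$$
K=\{|p_0|=\beta\},\qquad \mu(\epsilon)=\operatorname{meas}\{0<|p_0|-\beta<\epsilon\}.
$$

Pointwise statements hold almost everywhere, and we usually omit the argument $x$.

### 1.2 Optimality conditions

We need the standard pointwise variational inequality (cf. [6, Section 2.8]) and two instances of it.

**Lemma 1.** *Let $\alpha\ge0$. At almost every point of $\Omega$,*

$$
(p_\alpha-\alpha u_\alpha)(t-u_\alpha)\le\beta|t|-\beta|u_\alpha|\qquad\text{for all }t\in[u_a,u_b].\tag{2}
$$

*In particular,*

$$
\alpha u_\alpha^2\le p_\alpha u_\alpha-\beta|u_\alpha|\le(|p_\alpha|-\beta)\,|u_\alpha|,\tag{3}
$$

*and, if $(\Sigma)$ holds,*

$$
|u_0|\ge\sigma\quad\text{on }\{|p_0|>\beta\}.\tag{4}
$$

*Proof.* Fix $r\in\mathbb Q$ and a set $E\subset\Omega$ of finite measure. Let $u=\operatorname{proj}_{[u_a,u_b]}(r)$ on $E$ and $u=u_\alpha$ elsewhere. Compare the cost of $u_\alpha$ with that of $u_\alpha+\tau(u-u_\alpha)$, use the convexity of $|\cdot|$, divide by $\tau$ and let $\tau\searrow0$. The result is

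$$
\int_E(p_\alpha-\alpha u_\alpha)(u-u_\alpha)\le\beta\int_E(|u|-|u_\alpha|).
$$

Since $E$ is arbitrary and $\mathbb Q$ is countable and dense, (2) follows.

The choice $t=0$ gives (3). The choice $\alpha=0$, $t=\sigma\operatorname{sign}p_0$ gives $\sigma(|p_0|-\beta)\le(|p_0|-\beta)|u_0|$ on $\{|p_0|>\beta\}$, which is (4). □

Note that (3) with $\alpha=0$ shows $u_0=0$ on $\{|p_0|<\beta\}$.

## 2 Sufficient conditions for convergence rates

The following hypothesis is that of [7], except that we need (6) only for small $\epsilon$.

**Assumption 2.** *There are a measurable set $I$ with $K\subset I\subset\Omega$, an element $w\in Y$ and constants $\kappa,c>0$ with the following properties.*

1. **(source condition)** *On $I$,*

$$
u_0=\begin{cases}
\operatorname{proj}_{[u_a,0]}(\mathcal S^\star w)&\text{if }\beta>0,\ p_0\le-\beta/2,\\
\operatorname{proj}_{[0,u_b]}(\mathcal S^\star w)&\text{if }\beta>0,\ p_0\ge\beta/2,\\
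\operatorname{proj}_{[u_a,u_b]}(\mathcal S^\star w)&\text{if }\beta=0.
\end{cases}\tag{5}
$$

2. **(condition on the active set)** *For all small $\epsilon>0$,*

$$
\operatorname{meas}B_\epsilon\le c\,\epsilon^\kappa,\quad\text{where}\quad
B_\epsilon=\begin{cases}
\{0<\big||p_0|-\beta\big|<\epsilon\}\setminus I&\text{if }w\ne0,\\
\{0<|p_0|-\beta<\epsilon\}\setminus I&\text{if }w=0.
\end{cases}\tag{6}
$$

In [1, 5], rates are derived from an $L^1$ growth inequality. We avoid this step by perturbing the multiplier $p_0$. Let $D=D(x)$ be the set of $\xi\in\mathbb R$ with

$$
\xi\,(t-u_0)\le\beta|t|-\beta|u_0|\qquad\text{for all }t\in[u_a,u_b].\tag{7}
$$

This is the subdifferential at $u_0(x)$ of $\beta|\cdot|$ restricted to $[u_a(x),u_b(x)]$. It is therefore a closed interval whose finite endpoints lie in $\{-\beta,\beta\}$. It contains $p_0$ by (2), and hence

$$
\xi\in D\quad\text{whenever}\quad|\xi-p_0|\le\big||p_0|-\beta\big|.\tag{8}
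$$

The next lemma is the classical argument for projected source conditions [4], with an exceptional set in the spirit of approximate source conditions [3].

**Lemma 3.** *Let $\alpha>0$, $w\in Y$ and $v=\mathcal S^\star w-u_0$. If $p_0+\alpha v\in D$ outside a measurable set $B$, then*

$$
\|y_0-y_\alpha\|_Y^2+\alpha\|u_0-u_\alpha\|_{L^2(\Omega)}^2\le\alpha^2\|w\|_Y^2+\alpha\|v\|_{L^2(B)}^2 .
$$

*Proof.* Put $e=u_0-u_\alpha$ and $\xi=p_0+\alpha(1-\chi_B)v$, so that $\xi\in D$. Adding (2) with $t=u_0$ and (7) with $t=u_\alpha$ gives

$$
0\ge(p_\alpha-\alpha u_\alpha-\xi)\,e=(\mathcal S^\star\mathcal Se+\alpha e-\alpha\mathcal S^\star w+\alpha\chi_Bv)\,e .
$$

After integration,

$$
\|\mathcal Se\|_Y^2+\alpha\|e\|_{L^2(\Omega)}^2\le\alpha\|w\|_Y\|\mathcal Se\|_Y+\alpha\|v\|_{L^2(B)}\|e\|_{L^2(\Omega)} .
$$

Now apply $ab\le(a^2+b^2)/2$ to both products. □

**Theorem 4 (cf. [7, Thm. 3]).** *Under Assumption 2, the rates (R$_d$) and $\|p_0-p_\alpha\|_{L^\infty(\Omega)}=O(\alpha^d)$ hold with*

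$$
d=\frac{\kappa+1}2\quad\text{if }w=0,\qquad d=\min\Big(1,\frac{\kappa+1}2\Big)\quad\text{if }w\ne0 .
$$

For $\kappa\le1$, this exponent is at least the value $1/(2-\kappa)$ given in [7]. The improvement is known; see [1, Thm. 11] for $\beta=0$.

*Proof.* Let $v=\mathcal S^\star w-u_0$, fix $C>\|v\|_{L^\infty(\Omega)}$, and put $\epsilon=C\alpha$. Take $\alpha$ so small that (6) applies and, if $\beta>0$, that $\epsilon\le\beta/2$. We claim that $p_0+\alpha v\in D$ outside $B_\epsilon$. By (8), we need only consider points with $v\ne0$ and $\big||p_0|-\beta\big|<\epsilon$.

Such a point outside $B_\epsilon$ lies in $I$. Otherwise we would have $w=0$ and $|p_0|<\beta$, and so $v=-u_0=0$. Thus (5) applies, and $u_0$ is the endpoint of the interval in (5) towards which $v$ points.

If $v>0$ and $u_0=u_b$, or $v<0$ and $u_0=u_a$, then $D$ is unbounded in the direction of $v$. In the remaining case, $\beta>0$, $u_0=0$ and $vp_0<0$. Since $\alpha|v|\le\beta/2<|p_0|$, the number $p_0+\alpha v$ then lies between $0\in D$ and $p_0\in D$. This proves the claim.

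With $B=B_\epsilon$, the bound in Lemma 3 is at most $\alpha^2\|w\|_Y^2+c\,C^{2+\kappa}\alpha^{1+\kappa}$. Together with (1), this gives the rates. □

## 3 Necessary conditions for convergence rates

### 3.1 Necessity of the source condition (5)

As in [7], the element $w$ arises as a weak limit of difference quotients.

**Theorem 5 ([7, Thm. 4]).** *If $\|y_0-y_\alpha\|_Y=O(\alpha)$, then (5) holds on $K$ for some $w\in Y$. If $\|y_0-y_\alpha\|_Y=o(\alpha)$, then $u_0=0$ on $K$.*

*Proof.* We first recall why $u_\alpha\to u_0$ in $L^2(\Omega)$, cf. [2]. Comparing the costs of $u_\alpha$ and $u_0$ shows that $\|u_\alpha\|_{L^2(\Omega)}\le\|u_0\|_{L^2(\Omega)}$ and that $u_\alpha$ is a minimizing family for (P$_0$). Every weak limit point therefore equals $u_0$, and the norm bound makes the convergence strong.

On $K$, inequality (3) gives $|u_\alpha|\le\alpha^{-1}|p_\alpha-p_0|$. By (1), this already proves the second assertion.

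For the first, let $w$ be a weak limit of $w_\alpha=(y_0-y_\alpha)/\alpha$ along a sequence $\alpha\to0$. On $K$, the interval in (5) is $F=\{t\in[u_a,u_b]:p_0t=\beta|t|\}$. It contains $0$, and it contains $u_0$ by (3). Put $u=\operatorname{proj}_F(\mathcal S^\star w)\in L^2(K)$. Since $p_\alpha=p_0+\alpha\mathcal S^\star w_\alpha$, inequality (2) with $t=u$ yields

$$
\alpha(\mathcal S^\star w_\alpha-u_\alpha)(u-u_\alpha)\le p_0u_\alpha-\beta|u_\alpha|\le0\quad\text{on }K.
$$

Dividing by $\alpha$, integrating and passing to the limit, we get $\int_K(\mathcal S^\star w-u_0)(u-u_0)\le0$. The projection satisfies $\int_K(u-\mathcal S^\star w)(u-u_0)\le0$. The sum of these inequalities is $\|u-u_0\|_{L^2(K)}^2\le0$. □

### 3.2 Necessity of the condition (6) on the active set

We come to the main theorem. Its proof uses only (1), (3) and (4).

**Theorem 6.** *Assume $(\Sigma)$ and $\|y_0-y_\alpha\|_Y=o(\alpha)$. Then, for all small $\epsilon>0$,*

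$$
\mu(\epsilon)\le\frac4{\sigma^2}\,\|u_0-u_{4\epsilon/\sigma}\|_{L^2(\Omega)}^2 .
$$

*In particular, $(\Sigma)$ and (R$_d$) with $d>1$ imply $\mu(\epsilon)=O(\epsilon^{2d-1})$, which is [7, Thm. 8].*

*Proof.* Put $\alpha=4\epsilon/\sigma$. For small $\epsilon$, we have $|p_\alpha-p_0|\le\epsilon$ by (1). On the set $\{0<|p_0|-\beta<\epsilon\}$ it follows that $|p_\alpha|-\beta\le2\epsilon$, so (3) and (4) give

$$
|u_\alpha|\le\frac{2\epsilon}\alpha=\frac\sigma2,\qquad|u_0|\ge\sigma .
$$

Hence $|u_0-u_\alpha|^2\ge\sigma^2/4$ on this set. Integrating over it proves the claim. □

**Corollary 7.** *Assume $(\Sigma)$ and let $d>1$. Then (R$_d$) holds if and only if $u_0=0$ on $K$ and $\mu(\epsilon)=O(\epsilon^{2d-1})$ as $\epsilon\to0$.*

*Proof.* Necessity follows from Theorem 6 and the second assertion of Theorem 5. Sufficiency is Theorem 4 with $I=K$, $w=0$ and $\kappa=2d-1$. □

The next example shows that $o(\alpha)$ cannot be replaced by $O(\alpha)$ in Theorem 6. It satisfies $(\Sigma)$ and (R$_1$), hence (R$_d$) for every $d\le1$. Nevertheless, Assumption 2 fails for every choice of $I$, $w$ and $\kappa$.

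**Example 8.** Let $\Omega=(-1,1)$, $u_b=-u_a=1$, $\beta=0$ and $s(x)=e^{-1/|x|}$. Define

$$
(g,h,\bar u)=\big(0,\tfrac12,\tfrac12\big)\ \text{ on }(-1,0),\qquad(g,h,\bar u)=(s^2,\,1-s,\,1)\ \text{ on }(0,1).
$$

Let $T$ be the solution operator of $-y''=f$, $y(\pm1)=0$. With $Y=\mathbb R^2\times L^2(\Omega)$, put

$$
\mathcal Su=\Big(\int_\Omega gu,\ \int_\Omega hu,\ T(s^2u)\Big),\qquad z=\mathcal S\bar u+(1,0,0).
$$

Then $\mathcal S$ is compact and injective, and $\mathcal S^\star w=w_1g+w_2h+s^2\,Tw_3$ defines a bounded map into $L^\infty(\Omega)$. The adjoint state of $\bar u$ is $g$, and $\int_\Omega g(u-\bar u)\le0$ for all feasible $u$. By convexity and injectivity, $u_0=\bar u$ and $p_0=g$.

We apply Lemma 3 with $w=(0,1,0)$. On $(-1,0)$ we have $v=0$. On $(0,1)$ we have $v=-s$, $D=[0,\infty)$ and $p_0+\alpha v=s(s-\alpha)$. The choice $B=\{x\in(0,1):s(x)<\alpha\}$ therefore gives

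$$
\|y_0-y_\alpha\|_Y^2+\alpha\|u_0-u_\alpha\|_{L^2(\Omega)}^2\le\alpha^2+\alpha^3,
$$

which implies (R$_1$). However, $\mu(\epsilon)=2/|\log\epsilon|$ for $\epsilon\le e^{-2}$.

Now suppose that (5) holds with some $w$ on a set $I\supset K$. On $(-1,0)$ this means $w_2/2+s^2\,Tw_3=1/2$, and letting $x\nearrow0$ shows $w_2=1$. Consequently $\mathcal S^\star w=1-s+O(s^2)<1=u_0$ on some interval $(0,x_0)$. This interval thus meets $I$ in a null set. Hence $\operatorname{meas}B_\epsilon=2/|\log\epsilon|$ for small $\epsilon$, and (6) fails for every $\kappa>0$.

### 3.3 Conditions for exact reconstruction with $\alpha>0$

Inequality (3) also determines the parameters for which the regularization error vanishes. The second statement below is [7, Thm. 10].

**Theorem 9.** *For $\alpha>0$, we have $u_\alpha=u_0$ if and only if*

$$
\alpha u_0^2\le(|p_0|-\beta)\,|u_0|\quad\text{a.e. on }\Omega.\tag{9}
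$$

*Under $(\Sigma)$, such an $\alpha$ exists if and only if $u_0=0$ on $K$ and $\mu(\epsilon)=0$ for some $\epsilon>0$.*

*Proof.* If $u_\alpha=u_0$, then $p_\alpha=p_0$, and (9) follows from (3). Conversely, (9) and (8) give $p_0-\alpha u_0\in D$. Lemma 3 with $w=0$ and $B=\emptyset$ then yields $u_\alpha=u_0$.

Under $(\Sigma)$, inequalities (9) and (4) imply $u_0=0$ on $K$ and $\mu(\sigma\alpha)=0$. Conversely, if $u_0=0$ on $K$ and $\mu(\epsilon)=0$, then $|p_0|-\beta\ge\epsilon$ wherever $u_0\ne0$. So (9) holds as soon as $\alpha\|u_0\|_{L^\infty(\Omega)}\le\epsilon$. □
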